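\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,times,hyperref}
\usepackage[paper=a4paper,margin=2.5cm]{geometry}

\def \RR {\mathbb R}
\def \EE {\mathbb E}
\def \PP {\mathbb P}
\def \eps {\varepsilon}
\def \one {{\bf 1}}
\def \cA {\mathcal A}
\def \cB {\mathcal B}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Size of monotone neural networks in square loss:\\ a curse of dimensionality for Lipschitz functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many neurons a network with non-negative weights needs to approximate a monotone function in square loss, under the uniform distribution on $[0,1]^d$. With unrestricted weights, $\mathrm{poly}(d)$ neurons approximate every $1$-Lipschitz function to any fixed accuracy. We show that monotone networks have no such guarantee. There is a monotone $1$-Lipschitz function, computed exactly by a ReLU network with one hidden layer of $O(d)$ neurons, for which a monotone network needs $e^{\Omega(\sqrt d)}$ neurons to bring the loss below an absolute constant. The bound allows any depth, weights of any magnitude, and any non-decreasing activations, including sigmoids. In the uniform norm the same function requires $e^{\Omega(d)}$ neurons. This answers three questions of Mikulincer and Reichman. The proof also gives an $e^{\Omega(\sqrt d)}$ average-case lower bound for monotone Boolean circuits under the uniform distribution, for the sign of a polynomial of constant degree.
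\end{abstract}

\section{Introduction}
A predictor is often required to increase with each of its features. Call a function $f$ on a subset of $\RR^d$ \emph{monotone} if
\[
x_i\geq y_i \text{ for every } i \implies f(x)\geq f(y).
\]
The standard way to make a neural network monotone is to use non-negative weights and non-decreasing activations \cite{Sill,DV,RS,SSS}. We call the result a \emph{monotone network}. With suitable activations these networks approximate every continuous monotone function, so the main question about them is one of size.

Mikulincer and Reichman \cite{MR} proved that monotone threshold networks can be exponentially larger than general ones. Their example does not tell us whether this happens in ordinary regression problems. The error is measured in the uniform norm, and the lower bound uses only the vertices of the cube, a set of measure zero. The Lipschitz constant of the target grows polynomially with $d$. The small general network simulates a polynomial-time algorithm, and so is deep. Finally, the argument is specific to threshold activations. They asked for a separation that applies to sigmoids, for one with a target of bounded depth, and for one in square loss.

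One might expect the separation to disappear in square loss, at least for smooth targets. Every $1$-Lipschitz function on $[0,1]^d$ can be approximated to any fixed square loss by a general network of polynomial size \cite{HSSV}. Moreover, a random point lies close to the hyperplane $\sum_i x_i=d/2$, and on Boolean inputs with a fixed sum, monotone circuits simulate general ones efficiently \cite{Ber}. We show that the separation nevertheless persists, and that it does so for a very simple target.

\subsection{Our contributions}
\paragraph{Square loss}
In all of our statements a monotone network may have any depth, skip connections, arbitrary real biases, and a different non-decreasing activation at each neuron.

\begin{theorem}\label{thm:main}
There are constants $c,\eps>0$ such that, for every large enough $d$, there is a monotone function $h:[0,1]^d\to\RR$ with the following properties.
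\begin{itemize}
\item The function $h$ is $1$-Lipschitz in the Euclidean norm. It is computed exactly by a ReLU network with one hidden layer of $O(d)$ neurons, each of which reads $O(1)$ coordinates.
\item Every monotone network $N$ with
\[
\int_{[0,1]^d}\big(N(x)-h(x)\big)^2dx\leq\eps
\]
has at least $e^{c\sqrt d}$ neurons.
\end{itemize}
\end{theorem}

This answers the three questions above with one function. Neither the Lipschitz constant nor the accuracy depends on the dimension. In this regime general networks of polynomial size handle every target, so the exponential dependence on the dimension is caused entirely by the constraint on the weights.

\paragraph{Uniform approximation}
The same function is harder still in the norm considered in \cite{MR}.

\begin{theorem}\label{thm:sup}
The function $h$ and the constant $c$ of Theorem \ref{thm:main} can be chosen so that every monotone network $N$ with $|N(x)-h(x)|\leq c\sqrt d$ for all $x\in[0,1]^d$ has at least $e^{cd}$ neurons.
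\end{theorem}

The depth-$4$ construction of \cite{MR} reaches error $c\sqrt d$ on any monotone $1$-Lipschitz function with $e^{O(d)}$ neurons, by storing its values on a grid. At this accuracy, therefore, storing a grid is optimal up to the constant in the exponent, even when the target is a shallow network of linear size.

\paragraph{Boolean circuits}
The lower bound of \cite{MR} is imported from circuit complexity. We know of no circuit lower bound that implies Theorem \ref{thm:main}, so we prove one. It has the following form on the discrete cube.

\begin{theorem}\label{thm:bool}
There are constants $c,\eps>0$ such that, for every large enough $d$, there is a monotone function $f:\{0,1\}^d\to\{0,1\}$ of the form $f=\one(p>0)$, where $p$ has degree $O(1)$ and $O(d)$ monomials, with the following property. Every monotone circuit that agrees with $f$ on a $1-\eps$ fraction of $\{0,1\}^d$ has at least $e^{c\sqrt d}$ gates.
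\end{theorem}

For comparison, \emph{every} monotone Boolean function can be approximated to constant error by a general circuit of size $e^{O(\sqrt d\log d)}$, as a consequence of \cite{BT}.

\paragraph{The method}
We identify the coordinates with the vertices of an expander and compare two random sets: $2m$ random vertices, and the union of $m$ random neighborhoods. The second set is much larger, but it has fewer clusters, and a simple monotone function counts clusters. When $m$ is of order $\sqrt d$, either set can be planted in a uniform point while keeping the density bounded in $L^2$. It then suffices to show that a small monotone circuit cannot prefer the first set to the second.

The difficulty is that the second set is larger only by a constant factor. This is what keeps the Lipschitz constant and the accuracy independent of $d$, but it is too little for the usual sunflower arguments, which need a factor that grows with the circuit. We instead assign to every gate a cost, defined through a matrix norm. One gate can multiply the cost by $\mathrm{poly}(d)$. The main step, Lemma \ref{lem:reset}, restores the cost to a fixed value after discarding an exponentially small fraction of the inputs. As a result nothing accumulates with depth.

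\section{Related work}
Universal approximation by monotone networks goes back to Sill \cite{Sill} and to Daniels and Velikova \cite{DV}. Constant depth was obtained for threshold gates in \cite{MR} and for other activations in \cite{SSS}. Lower bounds for monotone ReLU networks appear in \cite{HL,BBHRY}. They use the fact that such networks compute convex functions, and so they do not cover sigmoids. The role of the Lipschitz constant in separation theorems was emphasized, in the context of depth, by Safran, Eldan and Shamir \cite{SES}.

Worst-case lower bounds for monotone circuits begin with Razborov \cite{Raz85}, Alon and Boppana \cite{AB}, and Tardos \cite{Tar}. They were extended to real-valued gates by Pudl\'ak \cite{Pud} and by Haken and Cook \cite{HC}. For recent progress see \cite{CKR,CGRSS,CFMSY,Rao,She,CFMSY2}. The bounds we know of in this literature have exponent at most about $\sqrt d$ for $d$ inputs. Whether a function with constant-depth circuits can require exponential monotone size is asked in \cite{CFMSY}. Theorem \ref{thm:bool} gives such a function with a threshold circuit of depth two.

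Less is known under product distributions. Rossman proved lower bounds for circuits that detect cliques at two different densities \cite{Ros14}, and correlation bounds under the uniform distribution against monotone circuits of logarithmic depth \cite{Ros15}. Kalai \cite{Kal} raised the question of whether monotone functions with small threshold circuits of bounded depth can be approximated by monotone circuits of the same kind. By Theorem \ref{thm:bool} they cannot, even if the depth of the approximating circuit is unrestricted.

Several ingredients of our proof have earlier sources. Discarding a few inputs at each gate is the scheme of \cite{Raz85,GGKS}. Comparison matrices are used for real-valued gates in \cite{HP,GGKS}. The factorization norm was brought to communication complexity by Linial and Shraibman \cite{LS}. Signed matrices that are small on the rectangle of each input variable underlie the rank method for monotone formulas \cite{Raz90,PR}. Our two random sets resemble the matchings and covers of Raz and Wigderson \cite{RW}. The proof of Lemma \ref{lem:rows} is a variant of the fragment arguments of \cite{ALWZ,PP}, and planting into a random background follows \cite{Ros14}. We pass to the solid cube through the harmonic extension, as in \cite{MR}. The new elements are the target function, the signed coupling of Lemma \ref{lem:coupling}, and its use in Lemma \ref{lem:reset}.

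\section{Preliminaries and notation}\label{sec:prelim}
Finite sets carry the uniform probability measure, and $L^2$ norms refer to this measure. We identify subsets of $[d]=\{1,\dots,d\}$ with their indicator vectors. We use the Efron--Stein and bounded differences inequalities \cite{BLM}. We also use the following count, valid for $M\geq1$: a set with at most $Mt$ elements has at most
\begin{equation}\label{eq:count}
M^s(1+1/M)^{Mt}\leq M^se^t
\end{equation}
subsets of size at most $s$.

\begin{definition}[Monotone circuits]
A \emph{monotone circuit} is a sequence of real functions of the input, the last of which is the output. Each one is either a \emph{leaf}, meaning a non-decreasing function of one input coordinate, or a \emph{gate} $\sigma(g_1,g_2)$, where $g_1,g_2$ appear earlier and $\sigma:\RR^2\to\RR$ is monotone. The size is the number of gates.
\end{definition}

This includes circuits with AND and OR gates. A monotone network with $s$ neurons, counting the output, is a monotone circuit with at most $s(s+d)$ gates, since weighted sums can be formed one term at a time. The same holds if $\min$ and $\max$ units are allowed. It is therefore enough to prove our lower bounds for circuits.

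\paragraph{The factorization norm}
For a finite real matrix $M$, let $\|M\|$ be the minimum of $\max_a|u_a|\cdot\max_b|v_b|$ over all ways of writing $M(a,b)=\langle u_a,v_b\rangle$ with vectors in a Euclidean space. This is a norm, often denoted $\gamma_2$. It does not increase if we delete or repeat rows and columns, or add zero rows and columns. The indicator of a product set has norm at most $1$. Products of matrices will always be \emph{entrywise}. Taking tensor products of the vectors gives $\|MM'\|\leq\|M\|\|M'\|$.

\paragraph{Parameters}
We make no attempt to opt for small constants. Let $r=10^5$, and let $R$ be an integer with $R+1\geq4(2e)^{40(r+2)}$. For an integer $w$ put
\[
n=20w,\qquad m=(r+2)n,\qquad k=2m,\qquad \ell=Rk.
\]
The ratios of these numbers do not depend on $w$. We may therefore fix $K$, with $K-1$ a prime congruent to $1$ modulo $4$, so large that
\begin{equation}\label{eq:K}
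\tau:=\frac{4e\ell}{nK}\leq1\qquad\text{and}\qquad \tau^{10}\,3^{\ell/w}e^{42}K^7\leq\frac12.
\end{equation}
Let $q=10^4K^5$. Fix $\gamma>0$ so small that $w\leq\gamma d$ implies
\begin{equation}\label{eq:gamma}
\frac{\ell^2K^2}{dw}\leq\frac1{200}\qquad\text{and}\qquad Kk\leq\frac dq.
\end{equation}
In particular $k\leq\ell\leq d$. We always assume that $d$ is large and $\sqrt d\leq w\leq\gamma d$.

\paragraph{The graph}
Fix a $K$-regular graph on $V=[d]$, of girth at least $5$, whose adjacency operator has norm at most $2\sqrt K$ on functions of mean zero. Lubotzky, Phillips and Sarnak \cite{LPS} construct one with $d=p(p^2-1)/2$ for every large prime $p\equiv1\pmod{4(K-1)}$. By the prime number theorem for progressions, the ratio of consecutive such $d$ tends to $1$. It suffices to treat these dimensions, since extra coordinates can be ignored by the target and fixed to their best values in the circuit.

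We write $\Gamma(v)$ for the set of neighbors of $v$ and call it a \emph{neighborhood}. Two distinct neighborhoods share at most one vertex. For a tuple $y$ of vertices, $S(y)$ is the set of its entries and $\Gamma(y)=\bigcup_j\Gamma(y_j)$.

\section{A monotone function that counts clusters}
Let $Z\subseteq V$. Call $i\in Z$ \emph{lonely} if no other element of $Z$ has a common neighbor with $i$. Define
\[
F(Z)=\#\{v\in V:\ |\Gamma(v)\cap Z|\geq2\}+\#\{i\in Z:\ i\text{ is lonely}\}.
\]
Then $F(\emptyset)=0$ and $F(\{v\})=F(\Gamma(v))=1$. The second term of $F$ is not monotone, but the sum is.

\begin{lemma}\label{lem:F}
For every $Z\subseteq V$ and $i\notin Z$ we have $0\leq F(Z\cup\{i\})-F(Z)\leq K$.
\end{lemma}
\begin{proof}
If $i$ is lonely in $Z\cup\{i\}$, the difference is $1$. Otherwise no new lonely vertex appears. The first term of $F$ grows by the number $t\leq K$ of vertices $v\in\Gamma(i)$ with $|\Gamma(v)\cap Z|=1$. If $j$ stops being lonely, it has a common neighbor $v$ with $i$, and $\Gamma(v)\cap Z=\{j\}$. Hence at most $t$ vertices stop being lonely.
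\end{proof}

\begin{lemma}\label{lem:gain}
Let $a\in V^k$ and $b\in V^m$ be uniform. Let $W\subseteq V$ be a random set, independent of them, with $\EE|W|\leq d/q$. Then both
\[
\EE\big|F(W\cup S(a))-F(W)-2m\big|\qquad\text{and}\qquad \EE\big|F(W\cup\Gamma(b))-F(W)-m\big|
\]
are at most $8K^5m/q$.
\end{lemma}
\begin{proof}
Add the pieces $\{a_j\}$, or $\Gamma(b_j)$, to $W$ one at a time. Suppose the current set has no vertex within distance $3$ of the center $a_j$ or $b_j$. Then no neighborhood meets both the current set and the new piece, and $F$ grows by exactly $1$. In all cases it grows by between $0$ and $K^2$.

The current set has expected size at most $d/q+Kk\leq2d/q$, and a ball of radius $3$ has at most $2K^3$ vertices. So the supposition fails with probability at most $4K^3/q$ at each step. There are at most $2m$ steps.
\end{proof}

\section{Small monotone circuits cannot count clusters}
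This section proves the lower bound on which all three theorems rest.

\begin{theorem}\label{thm:core}
Let $g$ be a monotone circuit on $\{0,1\}^V$, and let $a\in V^k$ and $b\in V^m$ be uniform. If, for some $\theta\in\RR$,
\[
\PP\big(g(S(a))>\theta\big)\geq0.95\qquad\text{and}\qquad\PP\big(g(\Gamma(b))\leq\theta\big)\geq0.95,
\]
then $g$ has more than $2^w/20$ gates.
\end{theorem}

For any real function $g$ on subsets of $V$, we abbreviate $g(S(a))$ to $g(a)$ and $g(\Gamma(b))$ to $g(b)$. The proof has three parts:
\begin{itemize}
\item We construct a signed measure under which $\ell$ random vertices appear to be covered by only $n$ random neighborhoods.
\item We show that most inputs $a$ and $b$ can be replaced, apart from a small remainder, by such random tuples, in a way that preserves the inequality $g(a)>g(b)$.
\item We average these replacements against the signed measure to control the cost of each gate.
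\end{itemize}

\subsection{A signed coupling}
For $z\in V^\ell$, $y\in V^n$ and $i\in V$, let $\Delta_i(z,y)=\one(i\in S(z))\,\one(i\notin\Gamma(y))$. We identify a linear operator $B:L^2(V^n)\to L^2(V^\ell)$ with the real weights $B(z,y)$ for which
\[
\langle\psi,B\phi\rangle=\sum_{z,y}B(z,y)\psi(z)\phi(y).
\]
Let $B_i$ be the operator with weights $B(z,y)\Delta_i(z,y)$.

\begin{lemma}\label{lem:coupling}
There is an operator $B$ with $B1=1$ and $\|B\|_{\rm op}\leq1$, such that for every $i\in V$,
\[
\|B_i\|_{\rm op}\leq\delta:=\tau^{n/2}.
\]
\end{lemma}
\begin{proof}
The operator first averages $\phi$ over all permutations of its arguments. This does not increase the norm, and it preserves the property of vanishing on $\{y:i\in\Gamma(y)\}$. So we may assume that $\phi$ is symmetric. It then has a unique Hoeffding decomposition \cite{Hoe},
\[
\phi(y)=\sum_{J\subseteq[n]}\phi_{|J|}(y_J),\qquad \|\phi\|_2^2=\sum_{t=0}^n\binom nt\|\phi_t\|_2^2,
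\]
where $\phi_t$ is a symmetric function on $V^t$ with mean zero in each argument. Extend $\phi$ to $\ell$ arguments by the same formula, and put
\[
\tilde\phi(y')=\sum_{J\subseteq[\ell],\ |J|\leq n}\phi_{|J|}(y'_J),\qquad B\phi=P^{\otimes\ell}\tilde\phi.
\]
Here $P$ is the operator that averages a function over the neighbors of a vertex.

Clearly $B1=1$. The operator $P$ preserves the functions of mean zero and has norm at most $2/\sqrt K$ on them. The terms of $B\phi$ are therefore orthogonal. Since $\binom\ell t\leq(e\ell/n)^t\binom nt$, we get
\[
\|B\phi\|_2^2\leq\sum_{t=0}^n\binom\ell t\Big(\frac4K\Big)^t\|\phi_t\|_2^2\leq\sum_{t=0}^n\tau^t\binom nt\|\phi_t\|_2^2\leq\|\phi\|_2^2.
\]

Now suppose that $\phi$ vanishes whenever $i\in\Gamma(y)$, and let $v\in\Gamma(i)$. The function $\phi(v,\cdot)$ is zero on $V^{n-1}$. Its Hoeffding components are $\phi_t+\phi_{t+1}(v,\cdot)$ for $0\leq t\leq n-1$, so all of these are zero. Pair the sets $J$ and $J\cup\{1\}$ in the definition of $\tilde\phi$. Only the unpaired terms remain:
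\[
\tilde\phi(v,y'_2,\dots,y'_\ell)=\sum_{J\subseteq\{2,\dots,\ell\},\ |J|=n}\phi_n(y'_J).
\]
Averaging over $v\in\Gamma(i)$ and applying $P$ to the other arguments gives
\[
\|(B\phi)(i,\cdot)\|_2^2\leq\binom{\ell-1}n\Big(\frac4K\Big)^n\|\phi_n\|_2^2\leq\tau^n\|\phi\|_2^2.
\]
The same bound holds with $i$ in any of the $\ell$ positions. Hence
\[
\|\one(i\in S(\cdot))B\phi\|_2^2\leq\frac\ell d\,\tau^n\|\phi\|_2^2\leq\delta^2\|\phi\|_2^2.\qedhere
\]
\end{proof}

We apply the lemma to matrices as follows. Let $M$ have rows indexed by pairs $(a,z)$ and columns by pairs $(\beta,y)$, where $a$ and $\beta$ range over any finite sets. Define
\[
B[M](a,\beta)=\sum_{z,y}B(z,y)\,M\big((a,z),(\beta,y)\big),
\]
and define $B_i[M]$ in the same way. Suppose $M$ has entries $\langle u_{a,z},v_{\beta,y}\rangle$. Then $B[M](a,\beta)$ is the $L^2$ inner product of the vector-valued functions $u_{a,\cdot}$ and $(B\otimes\mathrm{Id})v_{\beta,\cdot}$. Consequently
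\begin{equation}\label{eq:average}
\|B[M]\|\leq\|M\|\qquad\text{and}\qquad\|B_i[M]\|\leq\delta\|M\|.
\end{equation}

\subsection{Replacing an input by a random tuple}
In the next two lemmas $g$ is an arbitrary real function on subsets of $V$. Call $U\subseteq V$ \emph{light} for $z\in V^\ell$ if at most $2w$ entries of $z$, counted with multiplicity, lie in $U$.

\begin{lemma}\label{lem:rows}
From any $\cA\subseteq V^k$ one can remove a set of measure at most $2^{-w}$ so that, for each remaining $a$, at least $99\%$ of the tuples $z\in V^\ell$ satisfy the following.
\begin{enumerate}
\item Every union of at most $w$ neighborhoods is light for $z$.
\item For every light $U$ there are $a'\in\cA$ and $T\subseteq S(a)$ with
\[
g(a')\geq g(a),\qquad|T|\leq3w,\qquad S(a')\subseteq(S(z)\setminus U)\cup T.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Call an entry of $z$ crowded if it lies in a common neighborhood with an earlier entry. Each entry is crowded with probability at most $\ell K^2/d$. By Markov's inequality and \eqref{eq:gamma}, there are at most $w$ crowded entries, except with probability $1/200$. A neighborhood contains at most one entry that is not crowded, so the first property then holds.

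For the second property, view $z$ as a $k\times R$ array. We generate a uniform pair $(a,z)$ from a uniform array $\omega\in V^{k\times(R+1)}$ and a uniform selection $s\in[R+1]^k$ of one position in each row. The selected entries form $a=\omega_s$, and the others form $z$.

Fix $\omega$. For each set $H$ of at most $2w$ positions of $\omega$, consider the selections $s'$ that avoid $H$ and satisfy $\omega_{s'}\in\cA$. If there are any, let $s^H$ be one that maximizes $g(\omega_{s'})$. The choice of $s^H$ does not depend on $s$.

Suppose that $a\in\cA$ and $U$ is light. Let $H$ consist of the positions of those entries of $z$ that lie in $U$. Since $s$ avoids $H$, the selection $s^H$ exists, and $a'=\omega_{s^H}$ satisfies $g(a')\geq g(a)$. This $a'$ is as required unless $s$ and $s^H$ agree in more than $3w$ rows. For a fixed $H$, that has probability at most $2^k(R+1)^{-3w}$. By \eqref{eq:count} there are at most $(R+1)^{2w}e^k$ sets $H$. Thus
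\[
\PP\big(a\in\cA\text{ and the second property fails}\big)\leq(2e)^k(R+1)^{-w}\leq4^{-w}.
\]
Remove those $a$ for which it fails with probability more than $1/200$. They have measure at most $200\cdot4^{-w}\leq2^{-w}$.
\end{proof}

On the other side we keep track of a small part of $b$. A \emph{column} is a pair $\beta=(b,I)$ with $b\in V^m$, $I\subseteq[m]$ and $|I|=2n$. We put
\[
\Gamma(\beta)=\Gamma(b_I)\qquad\text{and}\qquad g(\beta)=g(b).
\]
Note that $g(\beta)$ depends on all of $b$. We say that $\beta$ is a column \emph{of} $\cB\subseteq V^m$ if $b\in\cB$.

\begin{lemma}\label{lem:columns}
From any $\cB\subseteq V^m$ one can remove a set of measure at most $2^{-w}$ so that, for each column $\beta$ of the remaining set, at least $99\%$ of the tuples $y\in V^n$ satisfy the following. There is a union $Q$ of at most $w$ neighborhoods such that, for every $T\subseteq\Gamma(\beta)$ with $|T|\leq3w$, some column $\beta'$ of $\cB$ has
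\[
g(\beta')\leq g(\beta)\qquad\text{and}\qquad\Gamma(\beta')\supseteq(\Gamma(y)\setminus Q)\cup T.
\]
\end{lemma}
\begin{proof}
For a column $(b,I)$ of $\cB$ let
\[
\mathcal F(b,I)=\{b'\in\cB:\ b'_I=b_I,\ g(b')\leq g(b)\},
\]
regarded as a subset of $V^{[m]\setminus I}$. Remove $b$ if $\mathcal F(b,I)$ has measure less than $\eta=2^{-w}(er)^{-40w}$ for some $I$. For fixed $I$ and $b_I$, the tuples removed on account of $I$ all lie in $\mathcal F(b^*,I)$, where $b^*$ is one of them with the largest value of $g$. So they have relative measure less than $\eta$. There are $\binom m{2n}\leq(er)^{40w}$ sets $I$, and the total measure removed is at most $2^{-w}$.

Let $\beta=(b,I)$ be a remaining column. Split $[m]\setminus I$ into $r$ blocks of size $n$. The set $\mathcal F(b,I)$ lies in the product of its projections to the blocks. Hence its projection $\Pi$ to some block $J$ has measure at least $\eta^{1/r}\geq e^{-w/40}$.

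Let $D(y)$ be the Hamming distance from $y\in V^n$ to $\Pi$. The two tails of the bounded differences inequality give
\[
\PP(D=0)\,\PP(D\geq w)\leq e^{-w^2/n}=e^{-w/20}.
\]
Thus $\PP(D\geq w)\leq e^{-w/40}\leq1/100$.

If $D(y)<w$, choose $b'\in\mathcal F(b,I)$ such that $b'_J$ and $y$ differ in fewer than $w$ places. Let $Q$ be the union of the neighborhoods $\Gamma(y_j)$ at those places. Given $T$, choose at most $3w$ indices in $I$ whose neighborhoods cover $T$. Extend these indices, together with $J$, to a set $I'$ of size $2n$. Since $b'_I=b_I$, the column $\beta'=(b',I')$ is as required.
\end{proof}

\subsection{Resetting the cost of a gate}
For $a\in V^k$ and a column $\beta$, define
\[
\Delta_i(a,\beta)=\one(i\in S(a))\,\one(i\notin\Gamma(\beta)),\qquad G_g(a,\beta)=\one\big(g(a)>g(\beta)\big).
\]
For every real function $g$ we have
\begin{equation}\label{eq:compare}
\|G_g\|\leq d^2.
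\end{equation}
Indeed, at most $d^k+d^m\leq2^{d^2}$ values are being compared, and we may replace them by their ranks, written with $d^2$ bits. Split $G_g$ according to the first bit at which the two ranks differ. Each part has norm at most $1$, as one sees by using unit vectors indexed by the preceding bits.

\begin{definition}[Cost]
A function $g$ has \emph{cost at most $C$ on $(\cA,\cB)$} if, on the rows $a\in\cA$ and the columns of $\cB$, we can write
\[
G_g=\sum_{i\in V}\Delta_iM_i\qquad\text{with}\qquad\sum_{i\in V}\|M_i\|\leq C.
\]
\end{definition}

If $g$ is monotone and $g(a)>g(\beta)$, then some vertex of $S(a)$ is missing from $\Gamma(\beta)$. The cost measures how hard it is to attribute the inequality to particular vertices. Put
\[
A_0=\big(3^\ell e^{42w}K^{7w}\big)^{1/2},\qquad A=2d^3A_0.
\]
By \eqref{eq:K} we have $\delta A_0^2\leq2^{-w}$. Since $w\geq\sqrt d$, for large $d$,
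\begin{equation}\label{eq:small}
\delta A_0\cdot3d^4A\leq6d^72^{-w}\leq\frac14.
\end{equation}

\begin{lemma}\label{lem:reset}
Suppose $g$ has cost at most $3d^4A$ on $(\cA,\cB)$. Then $g$ has cost at most $A$ on $(\cA',\cB')$, for some sets obtained by removing measure at most $2^{-w}$ from each of $\cA$ and $\cB$.
\end{lemma}
\begin{proof}
Write $G_g=\sum_i\Delta_iM_i$ on $(\cA,\cB)$, with $\sum_i\|M_i\|\leq3d^4A$. Let $\cA'$ and $\cB'$ be the sets that remain in Lemmas \ref{lem:rows} and \ref{lem:columns}. From now on $a\in\cA'$, and $\beta$ is a column of $\cB'$. Let $\psi_a(z)$ and $\phi_\beta(y)$ be the indicators of the tuples that satisfy the conclusions of those lemmas. For such tuples, fix choices of
\[
a'(a,z,U),\qquad T(a,z,U),\qquad Q(\beta,y),\qquad\beta'(\beta,y,T).
\]

\emph{An identity.} Suppose $\psi_a(z)=\phi_\beta(y)=1$. Let $Q=Q(\beta,y)$ and $U^*=S(z)\cap Q$, which is light. Let $a'=a'(a,z,U^*)$ and $T=T(a,z,U^*)$. If $T\subseteq\Gamma(\beta)$, let $\beta'=\beta'(\beta,y,T)$. Define matrices with rows $(a,z)$ and columns $(\beta,y)$ by
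\begin{align*}
D_i&=\one\big(i\in T\text{ and }T\cap[i-1]\subseteq\Gamma(\beta)\big),\\
E_i&=\one\big(T\subseteq\Gamma(\beta)\big)\,(\Delta_iM_i)(a',\beta').
\end{align*}
Set both to zero when $\psi_a(z)\phi_\beta(y)=0$. We claim that whenever $g(a)>g(\beta)$,
\begin{equation}\label{eq:identity}
\psi_a(z)\phi_\beta(y)=\sum_i\Delta_i(a,\beta)D_i+\sum_i\Delta_i(z,y)E_i.
\end{equation}

We may assume that the left side is $1$. If $T\not\subseteq\Gamma(\beta)$, the second sum is zero. The only nonzero term of the first sum comes from the smallest $i\in T\setminus\Gamma(\beta)$, and it equals $1$.

If $T\subseteq\Gamma(\beta)$, the first sum is zero. We have $g(a')\geq g(a)>g(\beta)\geq g(\beta')$, so $\sum_i(\Delta_iM_i)(a',\beta')=1$. It remains to see that $\Delta_i(a',\beta')=1$ implies $\Delta_i(z,y)=1$. Let $i\in S(a')\setminus\Gamma(\beta')$. Then $i\notin T$, so $i\in S(z)\setminus Q$. Since $\Gamma(\beta')\supseteq\Gamma(y)\setminus Q$, it follows that $i\notin\Gamma(y)$. This proves \eqref{eq:identity}.

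\emph{Norms.} We next show that
\begin{equation}\label{eq:norms}
\|D_i\|\leq A_0\qquad\text{and}\qquad\|E_i\|\leq A_0\|M_i\|.
\end{equation}
The set $U^*$ depends on both the row and the column. We separate the two by inclusion--exclusion: for every function $f$ on sets,
\begin{equation}\label{eq:ie}
f(U^*)=\sum_{U\subseteq U'\subseteq S(z)\cap Q}(-1)^{|U'\setminus U|}f(U).
\end{equation}
Assign labels $(U,U',T')$ to the rows with $\psi_a(z)=1$ and the columns with $\phi_\beta(y)=1$, as follows.
\begin{itemize}
\item Row $(a,z)$ receives the labels with $U\subseteq U'\subseteq S(z)$, $U'$ light, and $T'=T(a,z,U)$. There are at most $3^\ell$ of them.
\item Column $(\beta,y)$ receives the labels with $U\subseteq U'\subseteq Q$, $|U'|\leq2w$, $T'\subseteq\Gamma(\beta)$ and $|T'|\leq3w$. Since $|Q|\leq Kw$ and $|\Gamma(\beta)|\leq40Kw$, \eqref{eq:count} bounds their number by $(K^{2w}e^w)^2K^{3w}e^{40w}=e^{42w}K^{7w}$.
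\end{itemize}
Take an optimal factorization $(\Delta_iM_i)(a',\beta')=\langle u_{a'},v_{\beta'}\rangle$, and form a direct sum with one copy of its space for each label. The vector of row $(a,z)$ has component $(-1)^{|U'\setminus U|}u_{a'(a,z,U)}$ at each of its labels. The vector of column $(\beta,y)$ has component $v_{\beta'(\beta,y,T')}$ at each of its labels. All other components are zero. By \eqref{eq:ie}, these vectors factorize $E_i$. Hence $\|E_i\|\leq A_0\|\Delta_iM_i\|\leq A_0\|M_i\|$.

For $D_i$, keep only the row labels with $i\in T(a,z,U)$, change their last entry to $T(a,z,U)\cap[i-1]$, and replace $u$ and $v$ by the scalar $1$. This proves \eqref{eq:norms}.

\emph{Averaging.} Multiply \eqref{eq:identity} by $B(z,y)$ and sum over $z$ and $y$. On the entries with $G_g(a,\beta)=1$ we obtain
\[
\langle\psi_a,B\phi_\beta\rangle=\sum_i\Delta_i\,B[D_i]+\sum_iB_i[E_i].
\]
Equivalently, on all entries,
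\begin{equation}\label{eq:solve}
G_g\,(1-H)=G_g\sum_i\Delta_i\,B[D_i],\qquad H:=1-\langle\psi_a,B\phi_\beta\rangle+\sum_iB_i[E_i].
\end{equation}
Since $B1=1$,
\begin{equation}\label{eq:mass}
1-\langle\psi_a,B\phi_\beta\rangle=\langle1-\psi_a,1\rangle+\langle\psi_a,B(1-\phi_\beta)\rangle.
\end{equation}
Both $1-\psi_a$ and $1-\phi_\beta$ have $L^2$ norm at most $1/10$, so this matrix has norm at most $1/5$. By \eqref{eq:average}, \eqref{eq:norms} and \eqref{eq:small},
\[
\sum_i\|B_i[E_i]\|\leq\delta A_0\cdot3d^4A\leq\frac14.
\]
Thus $\|H\|\leq1/2$, and the entrywise inverse $(1-H)^{-1}=\sum_{j\geq0}H^j$ has norm at most $2$. Now \eqref{eq:solve} gives
\[
G_g=\sum_i\Delta_iM_i',\qquad M'_i=G_g\,(1-H)^{-1}B[D_i].
\]
By \eqref{eq:compare}, \eqref{eq:average} and \eqref{eq:norms}, we have $\sum_i\|M'_i\|\leq d\cdot d^2\cdot2\cdot A_0=A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:core}]
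Suppose the circuit has at most $2^w/20$ gates. We go through it in order, starting from $\cA=V^k$ and $\cB=V^m$. We shrink these sets so that every function seen so far has cost at most $A$. Shrinking them never increases a cost.

If $g$ is a leaf that reads coordinate $i$, then $G_g$ is either zero or $\one(i\in S(a))\one(i\notin\Gamma(b))$. In both cases $G_g=\Delta_iG_g$ and $\|G_g\|\leq1$, so the cost is at most $1$.

If $g=\sigma(g_1,g_2)$, then $g(a)>g(\beta)$ forces the same inequality for $g_1$ or for $g_2$. Therefore
\[
G_g=G_g\,G_{g_1}+G_g\,(1-G_{g_1})\,G_{g_2}.
\]
Substitute the decompositions of $G_{g_1}$ and $G_{g_2}$ for the last factor of each term. By \eqref{eq:compare}, the cost of $g$ is at most $d^2A+d^2(1+d^2)A\leq3d^4A$. Lemma \ref{lem:reset} brings it back to $A$.

At the end the output $g$ has cost at most $A$, and $\cA$ and $\cB$ have measure at least $0.95$. Let $\psi$ be the indicator of those $z\in V^\ell$ whose first $k$ entries form a tuple $a(z)\in\cA$ with $g(a(z))>\theta$. Let $\phi$ be the indicator of those $y\in V^n$ that are the first $n$ entries of some $b(y)\in\cB$ with $g(b(y))\leq\theta$. Both have mean at least $0.9$. As in \eqref{eq:mass},
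\[
\langle\psi,B\phi\rangle\geq1-0.1-\sqrt{0.1}>\frac12.
\]

Put $\beta(y)=(b(y),[2n])$. When $\psi(z)\phi(y)=1$, we have $G_g(a(z),\beta(y))=1$ and $\Delta_i(a(z),\beta(y))\leq\Delta_i(z,y)$. The decomposition of $G_g$ therefore gives
\[
\psi(z)\phi(y)=\sum_i\Delta_i(z,y)L_i(z,y),\qquad\sum_i\|L_i\|\leq A,
\]
where $L_i(z,y)=\psi(z)\phi(y)\,(\Delta_iM_i)(a(z),\beta(y))$. By \eqref{eq:average} and \eqref{eq:small}, $\langle\psi,B\phi\rangle\leq\delta A\leq1/4$. This is a contradiction.
\end{proof}

\section{An exponential separation in square loss}
\subsection{Planting in a uniform point}
Let $\hat F:[0,1]^d\to\RR$ be the harmonic extension of $F$. That is, $\hat F(p)=\EE F(W)$, where $W$ contains each $i$ independently with probability $p_i$. By Lemma \ref{lem:F}, its partial derivatives lie in $[0,K]$.

We treat the solid and discrete cubes together. In each case we have a space $\Omega$ with the uniform measure, a map $\pi:\Omega\to[0,1]$, and a random element $u\in\Omega$.
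\begin{itemize}
\item For the solid cube, $\Omega=[0,1]$, $\pi(t)=t^q$, and $u$ is uniform on $[1-q^{-2},1]$.
\item For the discrete cube, $\Omega=\{0,1\}^q$, $\pi$ is the product of the bits, and $u=(1,\dots,1)$.
\end{itemize}
Let $t\in\Omega$ be uniform and independent of $u$, and write $\vee$ for the coordinatewise maximum. In both cases $\EE\pi(t)\leq1/q$ and $\pi(t\vee u)\geq1-1/q$, and $t\vee u$ has density at most $\kappa:=2^q$. Define a monotone function on $\Omega^d$ by
\[
\Phi(x)=\hat F\big(\pi(x_1),\dots,\pi(x_d)\big).
\]

\begin{lemma}\label{lem:uniform}
There is a constant $\eps_0>0$ with the following property. If $x\in\Omega^d$ is uniform and a monotone circuit $g$ satisfies
\[
\PP\big(|g(x)-\Phi(x)|>\sqrt d\big)\leq\eps_0,
\]
then $g$ has more than $2^{\sqrt d}/20$ gates.
\end{lemma}
\begin{proof}
Take $w=\lceil\sqrt d\,\rceil$, so that $\sqrt d<m/4$. Let $a\in V^k$ and $b\in V^m$ be uniform, and let $u_1,\dots,u_d$ be copies of $u$, with all of these and $x$ independent. For $Z\subseteq V$, obtain $x^Z$ from $x$ by replacing $x_i$ with $x_i\vee u_i$ for each $i\in Z$. Below, $(Z,\lambda)$ stands for either $(S(a),2m)$ or $(\Gamma(b),m)$.

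We first determine the effect of planting on $\Phi$. Take further independent uniform numbers $s_i\in[0,1]$, and put
\[
W=\{i:s_i<\pi(x_i)\},\qquad W'=\{i:s_i<\pi(x^Z_i)\}.
\]
Averaging $F(W)$ and $F(W')$ over the $s_i$ gives $\Phi(x)$ and $\Phi(x^Z)$. We have $\EE|W|\leq d/q$ and $W\subseteq W'\subseteq W\cup Z$. Each element of $Z$ is missing from $W'$ with probability at most $1/q$. Since $|Z|\leq Kk$, Lemmas \ref{lem:F} and \ref{lem:gain} give
\[
\EE\big|\Phi(x^Z)-\Phi(x)-\lambda\big|\leq\frac{8K^5m+K^2k}q\leq\frac m{1000}.
\]
So $|\Phi(x^Z)-\Phi(x)-\lambda|<m/4$, except with probability $0.004$.

Next, let $\rho$ be the density of $x^Z$, and let $Z'$ be an independent copy of $Z$. Given $Z$, the coordinates of $x^Z$ are independent, and those outside $Z$ are uniform. Hence $\int\rho^2\leq\EE\kappa^{|Z\cap Z'|}$. The set $Z$ is a union of at most $k$ independent pieces of size at most $K$. Given $Z'$, each piece meets $Z'$ with probability at most $K^2k/d$. Therefore
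\[
\int\rho^2\leq\Big(1+\frac{\kappa^KK^2k}d\Big)^k\leq\exp\Big(\frac{\kappa^KK^2k^2}d\Big)\leq C
\]
for a constant $C$, because $k=O(\sqrt d)$. Let $\eps_0=0.004^2/C$. By Cauchy--Schwarz, $|g(x^Z)-\Phi(x^Z)|<m/4$, except with probability $0.004$.

Put $\theta=\Phi(x)+3m/2$. We have shown that each of the inequalities
\[
g\big(x^{S(a)}\big)>\theta\qquad\text{and}\qquad g\big(x^{\Gamma(b)}\big)\leq\theta
\]
fails with probability at most $0.008$. We can thus fix $x$ and $u_1,\dots,u_d$ so that each fails with probability at most $0.016$. For these fixed values, $Z\mapsto g(x^Z)$ is a monotone circuit on $\{0,1\}^V$ with the same number of gates as $g$. Theorem \ref{thm:core} completes the proof.
\end{proof}

\subsection{A target with one hidden layer}
On the solid cube, $\Phi$ is a polynomial of constant degree. We now turn it into a shallow network while keeping it exactly monotone.

\begin{lemma}\label{lem:relu}
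For every $\xi>0$ there is a ReLU network $\Psi$ on $[0,1]^d$, with one hidden layer of $O_\xi(d)$ neurons that each read at most $K^2$ coordinates, such that $\Psi-\Phi$ is monotone, is $\xi$-Lipschitz in each coordinate, and has $L^2$ norm at most $\xi\sqrt d$.
\end{lemma}
\begin{proof}
By the definition of $F$, the function $\Phi$ is a sum of $2d$ terms. Each term is one of two fixed polynomials, applied to at most $K^2$ of the coordinates. Each coordinate appears in at most $2K^2$ terms.

Every polynomial is a linear combination of powers of linear forms. Replace each power by its piecewise linear interpolant on a fine grid. This gives a ReLU network with one hidden layer, and its difference from the polynomial has an arbitrarily small Lipschitz constant. Do this for the two polynomials, with Lipschitz constant $\xi/(4K^2)$.

Sum the resulting $2d$ networks and add $\frac\xi2\sum_ix_i$, which takes $d$ more neurons. The difference between the result and $\Phi$ has slopes in $[0,\xi]$ along every coordinate. Choose the output bias so that the difference has mean zero. Its variance is at most $\xi^2d$ by the Efron--Stein inequality.
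\end{proof}

\subsection{Proving the separations}
Let $\xi=\min\{\sqrt{\eps_0}/2,\ 1/(16K)\}$, take $\Psi$ from Lemma \ref{lem:relu}, and define
\[
h=\frac{\Psi}{2Kq\sqrt d}.
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
The partial derivatives of $\Phi$ lie in $[0,Kq]$. So $h$ has slopes in $[0,1/\sqrt d]$ along every coordinate, which makes it monotone and $1$-Lipschitz.

Let $\eps=\eps_0/(4Kq)^2$, and let $N$ be a monotone network with square loss at most $\eps$. Then $g=2Kq\sqrt d\,N$ satisfies
\[
\|g-\Phi\|_2\leq2Kq\sqrt{d\eps}+\xi\sqrt d\leq\sqrt{\eps_0d}.
\]
By Chebyshev's inequality, Lemma \ref{lem:uniform} applies to $g$. If $N$ has $s$ neurons, it follows that $s(s+d)>2^{\sqrt d}/20$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sup}]
Now take $w=\lfloor\gamma d\rfloor$, and let $c$ be so small that $2Kqcd\leq m/8$. Given $N$ as in the theorem, define $g(Z)=2Kq\sqrt d\,N(Z)-\Psi(0)$ on the vertices of the cube, where $\Phi$ agrees with $F$. For $|Z|\leq Kk$,
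\[
|g(Z)-F(Z)|\leq2Kqcd+\xi Kk\leq\frac m4.
\]
Apply Lemma \ref{lem:gain} with $W=\emptyset$. By Markov's inequality, each of the events $F(S(a))>7m/4$ and $F(\Gamma(b))<5m/4$ has probability at least $0.99$. Theorem \ref{thm:core}, with $\theta=3m/2$, shows that the number $s$ of neurons satisfies $s(s+d)>2^{\lfloor\gamma d\rfloor}/20$. Decreasing $c$ if necessary gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bool}]
We use the discrete cube. It has $qd$ bits, and the constant factor $q$ affects only $c$. Here $\Phi$ is a monotone polynomial of constant degree with $O(d)$ monomials. Changing one block of $q$ bits changes it by at most $K$, so its variance is at most $K^2d$.

Let $J=2\lceil K\sqrt{2/\eps_0}\,\rceil$, and let $\theta_j=\EE\Phi+(j-J/2)\sqrt d$ for $0\leq j\leq J$. By Chebyshev's inequality, $\Phi\in[\theta_0,\theta_J]$, except with probability $\eps_0/2$.

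Put $\eps=\eps_0/(2J)$. For $j\in[J]$, let $g_j$ be a smallest monotone circuit that agrees with $\one(\Phi>\theta_j)$ on a $1-\eps$ fraction of the inputs. Then $\theta_0+\sqrt d\sum_jg_j$ is within $\sqrt d$ of $\Phi$, except with probability $\eps_0$. By Lemma \ref{lem:uniform}, some $g_j$ has at least $2^{\sqrt d}/(20J)-1$ gates. Take $p=\Phi-\theta_j$.
\end{proof}

\section{Conclusion}
We showed that non-negative weights can cost an exponential factor in size for a Lipschitz target with one hidden layer, under the uniform distribution and at constant square loss. Additional depth does not remove this cost, and neither does any choice of monotone activations.

The result is asymptotic. Our constants are extremely poor, and we bound the loss from below by a small constant that is far less than the variance of the target. It would be interesting to find examples where the effect is visible in moderate dimension, and to decide whether the target can be close to a quadratic polynomial. The lower bound also relies on every unit being monotone. It does not cover networks with weights of both signs whose monotonicity is certified after training \cite{LHZL}.

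\begin{thebibliography}{99}\small
\bibitem{AB} N. Alon and R. Boppana. The monotone circuit complexity of Boolean functions. \emph{Combinatorica} 7, 1987.
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.} 194, 2021.
\bibitem{BBHRY} E. Bakaev, F. Brunck, C. Hertrich, D. Reichman and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.
\bibitem{Ber} S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BT} N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. \emph{J. ACM} 43, 1996.
\bibitem{CFMSY} B. Cavalar, T. B. Fabris, P. Mukhopadhyay, S. Srinivasan and A. Yehudayoff. Negations are powerful even in small depth. arXiv:2512.19515.
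\bibitem{CFMSY2} B. Cavalar, T. B. Fabris, P. Mukhopadhyay, S. Srinivasan and A. Yehudayoff. Derandomized sunflowers and radical lower bounds. arXiv:2611.23109.
\bibitem{CGRSS} B. Cavalar, M. G\"o\"os, A. Riazanov, A. Sofronova and D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105.
\bibitem{CKR} B. Cavalar, M. Kumar and B. Rossman. Monotone circuit lower bounds from robust sunflowers. \emph{LATIN}, 2020.
\bibitem{DV} H. Daniels and M. Velikova. Monotone and partially monotone neural networks. \emph{IEEE Trans. Neural Networks} 21, 2010.
\bibitem{GGKS} A. Garg, M. G\"o\"os, P. Kamath and D. Sokolov. Monotone circuit lower bounds from resolution. \emph{Theory of Computing} 16, 2020.
\bibitem{HC} A. Haken and S. Cook. An exponential lower bound for the size of monotone real circuits. \emph{J. Comput. Syst. Sci.} 58, 1999.
\bibitem{HL} C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.
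\bibitem{Hoe} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem{HP} P. Hrube\v s and P. Pudl\'ak. A note on monotone real circuits. \emph{Inform. Process. Lett.} 131, 2018.
\bibitem{HSSV} D. Hsu, C. Sanford, R. Servedio and E. V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. \emph{COLT}, 2021.
\bibitem{Kal} G. Kalai. Noise stability and threshold circuits. \emph{Combinatorics and more} (blog), 2010.
\bibitem{LS} N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. \emph{Random Structures Algorithms} 34, 2009.
\bibitem{LHZL} X. Liu, X. Han, N. Zhang and Q. Liu. Certified monotonic neural networks. \emph{NeurIPS}, 2020.
\bibitem{LPS} A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. \emph{Combinatorica} 8, 1988.
\bibitem{MR} D. Mikulincer and D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275.
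\bibitem{PP} J. Park and H. T. Pham. A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.} 37, 2024.
\bibitem{PR} T. Pitassi and R. Robere. Strongly exponential lower bounds for monotone computation. \emph{STOC}, 2017.
\bibitem{Pud} P. Pudl\'ak. Lower bounds for resolution and cutting plane proofs and monotone computations. \emph{J. Symbolic Logic} 62, 1997.
\bibitem{Rao} A. Rao. Monotone circuit lower bounds from spread matchings. ECCC TR26-129, 2026.
\bibitem{RW} R. Raz and A. Wigderson. Monotone circuits for matching require linear depth. \emph{J. ACM} 39, 1992.
\bibitem{Raz85} A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Dokl. Akad. Nauk SSSR} 281, 1985.
\bibitem{Raz90} A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. \emph{Combinatorica} 10, 1990.
\bibitem{Ros14} B. Rossman. The monotone complexity of $k$-clique on random graphs. \emph{SIAM J. Comput.} 43, 2014.
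\bibitem{Ros15} B. Rossman. Correlation bounds against monotone $\mathrm{NC}^1$. \emph{CCC}, 2015.
\bibitem{RS} D. Runje and S. M. Shankaranarayana. Constrained monotonic neural networks. \emph{ICML}, 2023.
\bibitem{SES} I. Safran, R. Eldan and O. Shamir. Depth separations in neural networks: what is actually being separated? \emph{COLT}, 2019.
\bibitem{SSS} D. Sartor, A. Sinigaglia and G. A. Susto. Advancing constrained monotonic neural networks: achieving universal approximation beyond bounded activations. arXiv:2505.02537.
\bibitem{She} K. Sheshadri. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611.
\bibitem{Sill} J. Sill. Monotonic networks. \emph{NIPS}, 1997.
\bibitem{Tar} \'E. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. \emph{Combinatorica} 8, 1988.
\end{thebibliography}

\end{document}
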